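# Counting the Lost Clicks: A Simpler Proof That Ranking Is Optimal under Churn

Claude

*Autonomous unpublished manuscript*

A platform that tests new content must decide which users will see it, knowing that a user who does not click is more likely to leave. The paper *Churning while Learning* (Anonymous n.d.) shows that, in a two-period model, the platform should choose the users with the largest *experimentation coefficients*. We give a simpler proof by counting the clicks that churn destroys. Without churn all users are interchangeable, so every policy earns the same amount. With churn, showing a user the new content reduces that user's expected loss by exactly the experimentation coefficient. The argument covers all parameter values and identifies every optimal policy, including when coefficients tie.

*Key words:* recommendation system; churn; index policy; coupling; conservation law

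## 1. Introduction

A media platform learns how often a new item, or *card*, is clicked by showing it to users. These trials can drive users away, and some users leave more readily than others. Given a fixed number of trials, who should receive them?

Anonymous (n.d.), henceforth the *source paper*, calls this the *platform recommendation problem*. Its main result, Theorem 1, solves the problem with an explicit index. The proof there is already elementary. It evaluates the two stages separately and recovers the index by expanding and regrouping a difference of click probabilities. We show that most of this computation can be avoided, because the index is itself a difference of expected losses.

### 1.1. Our Contributions

1. We reprove the main theorem from one symmetry and one formula for a user's lost clicks (Theorem 1). The proof, given in full in the Appendix, uses only the definition of the model.
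2. We make the uniqueness claim precise. The optimal policies are exactly those obtained by ranking users and breaking ties arbitrarily. An example shows that ties must be allowed for.
3. We recover the source paper's second theorem, on the cost of ignoring user types, without its case analysis (Theorem 2).

### 1.2. Literature Review

Three lines of work bear on this note.

**The platform recommendation problem.** The model, the index and both theorems are due to the source paper. Its proof is the only earlier one we know of. We keep its plan of reducing the objective to a sum over the chosen users, and we simplify the reduction. Section 3.2 compares the two arguments.

**Learning with departing users.** Bastani et al. (2022), Ben-Porat et al. (2022) and Yang et al. (2024) study bandit models in which poor recommendations cause users to leave. Their question is what to recommend over time. Ours is how to divide a fixed number of trials among observed user types.

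**Couplings and conservation laws.** The tools we use are standard. Generating rewards that may never be collected is familiar from bandit theory (Lattimore and Szepesvári 2020). Deriving a priority rule from a total that no policy can change is the idea behind conservation laws in queueing (Shanthikumar and Yao 1992). Our final step is the equal-weight case of the greedy knapsack rule (Dantzig 1957). We borrow these ideas but invoke no theorem from these works.

Section 2 sets out the model, Section 3 states and discusses the results, and Section 4 concludes.

## 2. Model and Preliminaries

We use the model of the source paper, shortening its $p^{\text{old}}$ to $p$ and its $\mathbb E[p^y]$ to $v$.

### 2.1. Model and Notation

There are $\Lambda$ users, of whom $\Lambda_k$ have type $k\in[K]$. Old cards have a known click through rate (CTR) $p^{\text{old}}=p$. A single new card has CTR $p^{\text{new}}\sim\text{Beta}(\alpha_0,\beta_0)$, with mean $\mu_0=\alpha_0/(\alpha_0+\beta_0)$. Given the CTRs, each display of a card produces a click by an independent coin toss with that card's CTR, whatever the user's type.

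**Stage 1.** The platform shows the new card to exactly $B\le\Lambda$ users and an old card to the others. A *policy* is an integer vector $\pi$ with $0\le\pi_k\le\Lambda_k$ and $\sum_k\pi_k=B$. Its entry $\pi_k$ counts the type $k$ users who see the new card.

**Churn.** A type $k$ user then leaves with probability $q_k$ after a click and $q_k+\delta_k$ otherwise, by a further independent toss. Here $q_k,\delta_k\ge0$ and $q_k+\delta_k\le1$.

**Stage 2.** Let $N$ be the number of stage 1 clicks on the new card, and set

$$\mu_1:=\frac{\alpha_0+N}{\alpha_0+\beta_0+B},\qquad y:=\begin{cases}\text{new}&\text{if }\mu_1>p,\\ \text{old}&\text{otherwise,}\end{cases}\qquad v:=\mathbb E[p^y].$$

No user may see the same card twice. Returning users who started with the new card therefore see an old card. The other returning users see the new card if $y=\text{new}$, and another old card if $y=\text{old}$.

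The objective $\mathcal R(\pi)$ is the expected number of clicks over both stages.

### 2.2. Preliminary Observations

The next two facts connect this description to the source paper. The proof of Theorem 1 uses neither.

**Observation 1: The stage 2 rule is optimal.** The likelihood of the old-card clicks, and that of the departures given the clicks, do not involve $p^{\text{new}}$. Hence $\mu_1$ is the posterior mean of $p^{\text{new}}$ given everything the platform sees. The rule thus gives each returning user the permitted card with the highest posterior mean CTR.

**Observation 2: The value $v$ is at least $\max\{p,\mu_0\}$.** Conditioning on $N$ gives

$$v=\mathbb E[\max\{p,\mu_1\}]\ge\max\{p,\mathbb E[\mu_1]\}=\max\{p,\mu_0\}.\tag{1}$$

Writing the first expectation as a sum over the values of $N$ gives Eq. (7) of the source paper.

## 3. Optimal Policy via Lost Clicks

We first count lost clicks for two users, then state the general result, and finally apply it to blind randomization.

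### 3.1. Warm-up Analysis

Take the source paper's example with $B=1$ and two users. The first never churns, and the second has parameters $(q,\delta)$. If neither churned, both policies would earn $\mu_0+2p+v$. The policies therefore differ only in the expected clicks lost from the second user.

That loss is $(q+\delta-\delta p)\,v$ if the second user starts with an old card, and $(q+\delta-\delta\mu_0)\,p$ otherwise. Experimenting on the second user is thus optimal exactly when

$$(q+\delta)(v-p)-\delta p(v-\mu_0)\ge0.$$

### 3.2. Optimal Policy

The expression just obtained is the source paper's index.

**Definition 1 (Experimentation Coefficient).** The experimentation coefficient (EC) of a type $k$ user is

$$\rho_k:=(q_k+\delta_k)(v-p)-\delta_k\,p\,(v-\mu_0).$$

**Definition 2 (Rank).** A *rank policy* lists the users in nonincreasing order of EC, with ties broken arbitrarily, and gives the new card to the first $B$. When the types are numbered so that $\rho_1\ge\dots\ge\rho_K$, breaking ties by type number gives

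$$\pi^{\text{rank}}_k:=\min\Big\{\Big(B-\sum_{j<k}\Lambda_j\Big)^+,\ \Lambda_k\Big\}.$$

**Theorem 1 (Rank policies are the only optimal policies).** *For every budget and all model parameters, there is a constant $C$ such that every policy satisfies*

$$\mathcal R(\pi)=C+\sum_{k}\pi_k\rho_k.\tag{2}$$

*A policy is optimal if and only if it is a rank policy. In particular, $\pi^{\text{rank}}$ is always optimal, and it is the unique optimal policy unless breaking ties differently changes the allocation.*

The proof is in the Appendix. By Eq. (2), randomizing over policies cannot improve on $\pi^{\text{rank}}$.

**Interpreting uniqueness.** The source paper states uniqueness without qualification, but its footnote 5 counts tied allocations as instances of the rank policy. Theorem 1 proves uniqueness in that sense, and the convention is necessary.

For example, let $B=\alpha_0=\beta_0=1$ and $p=1/2$. Then $v=7/12$ and $\rho_k=(2q_k+\delta_k)/24$. With one user of type $(q,\delta)=(1/4,0)$ and one of type $(0,1/2)$, both ECs equal $1/48$, so both policies are optimal.

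**Comparing the proofs.** Both proofs end by selecting the $B$ largest ECs. They differ in the work needed to reach that point.

| Task | Source paper | This note |
|---|---|---|
| Account for stage 1 | Finds the distribution of stage 1 clicks (its Observation 1) | Users are interchangeable without churn |
| Show that $v$ does not depend on the policy | Writes a nested Beta-binomial expectation | The same symmetry |
| Account for churn | Derives two return probabilities by conditioning | One loss formula |
| Identify $\rho_k$ | Expands and regroups over four lines (its Eq. (EC.14)), then discards an extra term $p-v$ | The difference of losses is Definition 1, term by term |

### 3.3. Cost of Blind Randomization

Let $\pi^{\text{blind}}$ give the new card to $B$ users chosen uniformly at random. Its mean allocation to type $k$ is $B\Lambda_k/\Lambda$, which is the fractional allocation used in the source paper. We take $0<B<\Lambda$, since otherwise there is only one policy.

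**Theorem 2 (Rank versus blind).** *Let $\rho^{\text{in}}$ be the average EC of the users chosen by $\pi^{\text{rank}}$, and let $\rho^{\text{out}}$ be the average EC of the others. Then*

$$\frac{\mathcal R(\pi^{\text{rank}})-\mathcal R(\pi^{\text{blind}})}{\Lambda}=\frac B\Lambda\Big(1-\frac B\Lambda\Big)\big(\rho^{\text{in}}-\rho^{\text{out}}\big)\le\frac{\max\{v-p,\ p(v-\mu_0)\}}{4}.$$

The equality is Eq. (9) of the source paper, and the inequality implies its Eq. (10). The bound coincides with the first case of its Eq. (EC.18). The other case there, $v<\mu_0$, never occurs, by Eq. (1).

## 4. Conclusions

User types matter in this model only through the clicks that churn removes. Once the objective is measured against the system without churn, the EC is the expected saving from experimenting on a user, and the platform should collect the $B$ largest savings.

The proof uses neither the Beta form of the prior nor the particular threshold defining $y$. It applies unchanged to any prior on $[0,1]$ with mean $\mu_0$ and to any rule that selects $y$ as a function of $N$. It does rely on clicks being independent of type. If they were not, the choice of users could change what the platform learns, and the symmetry would be lost.

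## References

Anonymous. n.d. Churning while learning: Maximizing user engagement in a recommendation system. Manuscript, authors' names blinded for peer review.

Bastani, Hamsa, Pavithra Harsha, Georgia Perakis, Divya Singhvi. 2022. Learning personalized product recommendations with customer disengagement. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2021.1047.

Ben-Porat, Omer, Lee Cohen, Liu Leqi, Zachary C. Lipton, Yishay Mansour. 2022. Modeling attrition in recommender systems with departing bandits. *Proceedings of the AAAI Conference on Artificial Intelligence*. arXiv:2203.13423.

Dantzig, George B. 1957. Discrete-variable extremum problems. *Operations Research* **5**(2) 266–288.

Lattimore, Tor, Csaba Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

Shanthikumar, J. George, David D. Yao. 1992. Multiclass queueing systems: Polymatroidal structure and optimal scheduling control. *Operations Research* **40** S293–S299.

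Yang, Zixian, Xin Liu, Lei Ying. 2024. Exploration, exploitation, and engagement in multi-armed bandits with abandonment. *Journal of Machine Learning Research* **25**(9) 1–55.

## Appendix: Omitted Proofs

**Proof of Theorem 1.** Run both stages with nobody churning. Types then play no role, so neither the expected total number of clicks $T$ nor the value $v$ depends on which $B$ users get the new card.

Let $X,Y\in\{0,1\}$ be the stage 1 and stage 2 clicks of a type $k$ user in this run. Departures affect neither $y$ nor the card shown to anyone who stays. We therefore recover the true model by deleting each user's $Y$ afterwards with probability $q_k+\delta_k-\delta_kX$. The user's expected loss is

$$(q_k+\delta_k)\,\mathbb E[Y]-\delta_k\,\mathbb E[XY].$$

If the user starts with an old card, then $X$ is a $\text{Bern}(p)$ toss independent of $Y$, and $\mathbb E[Y]=v$. If the user starts with the new card, then $Y$ is a $\text{Bern}(p)$ toss independent of $X$, and $\mathbb E[X]=\mu_0$. The two losses are, respectively,

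$$\ell_k:=(q_k+\delta_k)\,v-\delta_k\,p\,v\qquad\text{and}\qquad(q_k+\delta_k)\,p-\delta_k\,p\,\mu_0=\ell_k-\rho_k.$$

Subtracting all users' losses from $T$ gives Eq. (2) with $C=T-\sum_k\Lambda_k\ell_k$.

The platform thus maximizes the total EC of its $B$ chosen users. A policy that is not a rank policy omits a user whose EC exceeds that of some chosen user, and swapping the two strictly improves it. Every maximizer is therefore a rank policy. All rank policies have the same total, namely the sum of the $B$ largest ECs, so all of them are maximizers. □

**Proof of Theorem 2.** Blind randomization chooses each user with probability $B/\Lambda$. By Eq. (2),

$$\mathcal R(\pi^{\text{rank}})-\mathcal R(\pi^{\text{blind}})=B\rho^{\text{in}}-\frac B\Lambda\Big(B\rho^{\text{in}}+(\Lambda-B)\rho^{\text{out}}\Big)=B\Big(1-\frac B\Lambda\Big)\big(\rho^{\text{in}}-\rho^{\text{out}}\big).$$

Put $a=v-p$ and $b=p(v-\mu_0)$, which are nonnegative by Eq. (1). Each $\rho_k=q_ka+\delta_k(a-b)$ is a convex combination of $0$, $a$ and $a-b$. These three numbers span an interval of length $\max\{a,b\}$, so $\rho^{\text{in}}-\rho^{\text{out}}\le\max\{a,b\}$. The bound follows because $\frac B\Lambda\big(1-\frac B\Lambda\big)\le\frac14$. □
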